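# The median over thresholds in kernel regression with Weibull-type tails: limit laws and the power −1

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Wet, Goegebeur, Guillou and Osmann estimate the conditional Weibull-tail coefficient by a power mean, of order $t>0$, of the $k$ largest local log-excesses. In practice they report the median of these estimates over $k\le k_n$. We find the limit law of this median for every $t\ge-1$, normalizing each power mean by its median under exponential sampling. We assume density versions of their regularity conditions, and that $k_n\to\infty$ no faster than the squared logarithm of the local sample size.

For one threshold the asymptotic variance is smallest at $t=1$. For the median it is smallest at $t=-1$, and only there. Each harmonic mean converges only logarithmically, yet their median is $\sqrt{k_n}$-consistent and attains the best single-threshold variance. It also stays consistent when the $\alpha k_n$ largest responses, $\alpha<1/2$, are replaced by arbitrary values that remain the largest. No power $t>-1$ has either property.

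**Keywords:** Extreme value statistics, Weibull-type distribution, regression, threshold selection, long memory, robustness.

## 1 Introduction

An estimator of a tail parameter depends on a threshold, and a common way to avoid choosing one is to take a median over many. We study this rule for a response $Y>0$ whose quantile function, given a random covariate $X=x\in\mathbb R^q$, is of Weibull-type:
$$Q(1-e^{-s};x)=s^{\theta(x)}\ell(s;x),$$
with $\theta(x)>0$ and $\ell(\cdot;x)$ slowly varying.

De Wet *et al.* (2016) estimate $\theta(x)$ by a kernel weighted power mean of log-excesses, of order $t>0$. They prove asymptotic normality at one non-random threshold, with a variance that is minimal at $t=1$. Their numerical work uses the median over the number $k$ of excesses, and there the smallest power tried always does best. For the strict Weibull model, their Table 2 gives the following absolute biases.

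| $t$ | 0.2 | 0.4 | 0.6 | 0.8 | 1.0 |
|---|---|---|---|---|---|
| Bias | 0.040 | 0.047 | 0.053 | 0.060 | 0.066 |

These values are close to $0.033(1+t)$. They raise the question of which power suits the median rule, and they point to the harmonic mean, $t=-1$. That choice looks hopeless, since reciprocal excesses have infinite expectation. We show that it nevertheless has the smallest asymptotic variance among all $t\ge-1$, under the assumptions of Section 2. It also removes a bias term proportional to $1+t$.

For a single threshold, powers of log-excesses were studied by Gomes and Martins (2001) and Segers (2001). Henriques-Rodrigues *et al.* (2023) compare generalized means for Weibull-type tails, and Gardes and Girard (2016) treat functional covariates. For several thresholds, Resnick and Stărică (1997) average the Hill estimator over $k$, and Drees *et al.* (2000) study occupation times of the Hill plot. We know of no earlier limit theory for the median rule considered here.

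The mechanism behind our result is borrowed from time series. Under long memory a sample median can be asymptotically equivalent to a sample mean (Dehling and Taqqu, 1989; Beran, 1991). Our proof adapts the martingale method of Ho and Hsing (1996) to the sequence of thresholds.

Section 2 gives the limit laws and compares them. Section 3 treats extreme quantiles, Section 4 treats corrupted observations, and Section 5 concludes. All proofs are in the appendix.

## 2 Construction and asymptotic properties

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent and distributed as $(X,Y)$. Let $g$ be the density of $X$, and $f(\cdot;x)$ and $\bar F(\cdot;x)$ the conditional density and survival function of $Y$. Fix $x$ with $g(x)>0$.

Denote by $Y_{(1)}\ge Y_{(2)}\ge\cdots$ the responses whose covariates $X_{(1)},X_{(2)},\ldots$ lie in the ball of radius $h_n$ around $x$. Their weights are $W_{(i)}:=v_qK((x-X_{(i)})/h_n)$, where $K$ is a kernel and $v_q$ is the volume of the unit ball. Put
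$$\hat L_k:=\ln\frac{\sum_iW_{(i)}}{\sum_{i\le k}W_{(i)}},\qquad 
\hat\theta_{n,k}(x;t):=\frac{\hat L_k}{\gamma_k(t)}\left(\frac{\sum_{i\le k}W_{(i)}(\ln Y_{(i)}-\ln Y_{(k+1)})^t}{\sum_{i\le k}W_{(i)}}\right)^{1/t},$$
with the geometric mean at $t=0$.

To define $\gamma_k(t)$, let $E$ be standard exponential. Independently, let $W:=v_qK(U)$ with $U$ uniform on the unit ball, so that
$$\mathbb EW=1,\qquad \kappa^2:=\mathbb EW^2=v_q\|K\|_2^2 .$$
Then $\gamma_k(t)$ is the median of $(\sum_{i\le k}W_iE_i^t/\sum_{i\le k}W_i)^{1/t}$ for independent copies $(E_i,W_i)$ of $(E,W)$. It depends only on $k$, $t$ and $K$. The estimator of interest is
$$\hat\theta_n(x;t):=\operatorname{median}\{\hat\theta_{n,k}(x;t):5\le k\le k_n\}.$$

For $t>0$, replacing $\gamma_k(t)$ by $\Gamma(1+t)^{1/t}$ gives the median rule of de Wet *et al.* (2016). Theorem 1 covers that version too. We stop at $t=-1$ because the power means obey no law of large numbers below it.

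We need conditions on the tail, the covariate density and the kernel.

**Assumption $(\mathcal R)$** For large $s$, the function $\ln Q(1-e^{-s};x)$ has a continuous derivative $(\theta(x)+b(s;x))/s$. The function $b(\cdot;x)$ is either zero, or of constant sign with $|b|$ regularly varying of index $\rho(x)<0$.

**Assumption $(\mathcal G)$** The density $g$ is Lipschitz.

**Assumption $(\mathcal K)$** The kernel $K$ is a bounded density, positive inside the unit ball and zero outside it.

The last condition controls the variation of the tail across the window. Let
$$L_n:=\ln\frac{nh_n^qv_qg(x)}{k_n},\qquad \omega_n:=Q(1-e^{1-L_n};x).$$

**Assumption $(\mathcal F)$** We have $k_n\Phi_n^2\to0$, where
$$\Phi_n^2:=\sup_{|z|\le1}\frac1{\bar F(\omega_n;x)}\int_{\omega_n}^\infty\left(\sqrt{f(y;x-h_nz)}-\sqrt{f(y;x)}\right)^2dy .$$

Unlike their counterparts in de Wet *et al.* (2016), $(\mathcal R)$ and $(\mathcal F)$ concern densities, because negative powers are sensitive to individual spacings. The sequences $h_n$ and $k_n$ are non-random and satisfy
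$$k_n\to\infty,\quad L_n\to\infty,\quad k_nh_n^2\to0,\quad \sqrt{k_n}\,b(L_n;x)\to\lambda\in\mathbb R,\quad \frac{\sqrt{k_n}}{L_n}\to\beta\in[0,\infty).\tag{1}$$
The conditions of that paper correspond to $\beta=0$.

We now describe the limits. Let $\varphi_t(z):=z^t/t$, with $\varphi_0:=\ln$, and for $t>-1$ put
$$j_t(z):=\frac{\varphi_t(z)-\mathbb E\varphi_t(E)}{\Gamma(1+t)}.$$

For $t>-1/2$, let $B$ be a Brownian motion and
$$G_t(u):=e^u\int_u^\infty j_t(v-u)e^{-v/2}\,dB(v),\qquad u\ge0.$$
Define $\Xi_t$ as the median of the path $G_t$ with respect to the probability measure $e^{-u}du$.

For $-1\le t\le-1/2$, let $\Xi_t\sim N(0,\mathbb E\psi_t^2(E))$, where
$$\psi_{-1}(v):=v-1,\qquad \psi_t(v):=(2+t)\int_0^vj_t(v-u)e^{-(1+t)u}\,du\quad(t>-1).$$

**Theorem 1** *Assume $(\mathcal R)$, $(\mathcal G)$, $(\mathcal K)$, $(\mathcal F)$ and (1). For every $t\ge-1$,*
$$\sqrt{k_n}\,[\hat\theta_n(x;t)-\theta(x)]\xrightarrow{\mathcal D}\Theta_t:=\lambda-\frac{1+t}2\,\beta\,\theta(x)+\kappa\,\theta(x)\,\Xi_t .$$
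*In particular, $\Theta_{-1}\sim N(\lambda,\kappa^2\theta^2(x))$. For $t>0$ the same limit holds with $\Gamma(1+t)^{1/t}$ in place of $\gamma_k(t)$.*

In this normalization, the single-threshold variance of de Wet *et al.* (2016), with equal kernels, is $\kappa^2\theta^2(x)\mathbb Ej_t^2(E)$. Its minimum is $\kappa^2\theta^2(x)$, attained at $t=1$. The next theorem shows that the median rule reaches this value only at $t=-1$.

**Theorem 2**

*(i) For every $t>-1$, $\Xi_t$ is distributed as the sum of a standard normal variable and an independent, symmetric, non-degenerate variable. Hence $\operatorname{Var}\Xi_t>1=\operatorname{Var}\Xi_{-1}$, and $\mathbb P(|\Xi_t|\le z)<\mathbb P(|\Xi_{-1}|\le z)$ for all $z>0$.*

*(ii) The variable $\Xi_1$ is not normal, and $\operatorname{Var}\Xi_1=3/2$.*

*(iii) Under the assumptions of Theorem 1, $(\ln k_n)[\hat\theta_{n,k_n}(x;-1)-\theta(x)]$ converges to a non-degenerate stable law of index one.*

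Thus the best median is formed from estimators that each converge only logarithmically. Informally, the error of a harmonic mean comes mostly from the few observations just above its threshold. That part changes quickly with $k$ and cancels in the median. A much smaller part is shared by distant thresholds, and it accumulates to the linear term of the weighted Hill statistic.

The law of $\Xi_1$ is known in another guise, as the slope at $1/2$ of the concave majorant of Brownian motion on $[0,1]$. See Carolan and Dykstra (2001) and Soloff *et al.* (2019).

## 3 Upper extreme quantile estimation

The median rule also applies to Weissman-type extrapolation. For $p_n\to0$, let
$$\hat Q_W(1-p_n;x):=\operatorname{median}\left\{Y_{(k+1)}\left(\frac{-\ln p_n}{\hat L_k}\right)^{\hat\theta_n(x;t)}:5\le k\le k_n\right\}.$$

**Theorem 3** *Under the assumptions of Theorem 1, if $t\ge-1$ and $-\ln p_n/L_n\to\tau\in(1,\infty)$, then*
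$$\sqrt{k_n}\left[\frac{\hat Q_W(1-p_n;x)}{Q(1-p_n;x)}-1\right]\xrightarrow{\mathcal D}\Theta_t\ln\tau-\lambda\int_1^\tau s^{\rho(x)-1}ds,$$
*where the last term is zero if $b=0$.*

The variance comparison of Theorem 2 therefore carries over to extreme quantiles.

## 4 Corrupted extremes

Suppose that $Y_{(1)},\ldots,Y_{(r_n)}$ are replaced by arbitrary values not smaller than $Y_{(r_n+1)}$. The new values may depend on the whole sample, and the covariates are unchanged. This covers gross inflation of the largest values as well as capping them. Write $\hat\theta_n^*(x;t)$ for the estimator computed from the altered data.

**Theorem 4** *Let the assumptions of Theorem 1 hold for the unaltered sample, and let $0<\alpha<1/2$.*

*(i) If $r_n=o(\sqrt{k_n})$, then $\sqrt{k_n}\,[\hat\theta^*_n(x;-1)-\theta(x)]\xrightarrow{\mathcal D}N(\lambda,\kappa^2\theta^2(x))$.*

*(ii) If $r_n\le\alpha k_n$, then $\hat\theta^*_n(x;-1)-\theta(x)=O_{\mathbb P}(1/\ln k_n)$.*

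*(iii) If $r_n=\lfloor\alpha k_n\rfloor$, there is a replacement under which $\hat\theta^*_n(x;t)$ is inconsistent for every $t>-1$.*

The robust estimator of Goegebeur *et al.* (2015) has a parameter that trades variance against robustness. For Pareto-type tails, Bhattacharya *et al.* (2019) trim the largest observations and choose their number by sequential tests. The estimator $\hat\theta_n(x;-1)$ needs neither such a parameter nor an estimate of $r_n$.

## 5 Conclusion

Taking a median over thresholds changes the ranking of the power means. Among the powers $t\ge-1$, and under (1) and the regularity assumptions, the harmonic mean alone attains the variance $\kappa^2\theta^2(x)$. It alone has no bias of order $1/L_n$, and it alone remains consistent when a fixed fraction of the largest exceedances is corrupted.

These statements are asymptotic. At $t=-1$ the linear term dominates by only a logarithmic factor, so convergence may be slow. We have not studied small $k_n$ or rounded data.

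## Appendix

Write $m=k_n$, $L=L_n$, $\theta=\theta(x)$, $\varphi=\varphi_t$ and $\gamma_k=\gamma_k(t)$. The positive constants $C$ and $c_0$ may change from line to line.

Let $\eta=\{(u_i,W_i)\}$, with $u_1>u_2>\cdots$, be a Poisson process on $\mathbb R\times(0,\infty)$ with intensity
$$\nu(du,dw)=\mu(u)\,du\,\mathbb P(W\in dw),\qquad\mu(u):=me^{-u}.$$
The $\mu(u_i)$ are the arrival times of a unit Poisson process. For each $k$, the excesses $z_{ik}:=u_i-u_{k+1}$, $i\le k$, form an ordered standard exponential sample, independent of the weights. Put
$$M_k:=\frac{\sum_{i\le k}W_i\varphi(z_{ik})}{\sum_{i\le k}W_i},\qquad P_k(c):=\mathbb P(M_k\le c).$$
Then $P_k(\varphi(\gamma_k))=1/2$. The median will be located through the count
$$D(\zeta):=\sum_{k=5}^m\left(\mathbf 1\{M_k\le c_k(\zeta)\}-\tfrac12\right),\qquad c_k(\zeta):=\varphi(\gamma_k)+\frac{\gamma_k^t\,\zeta}{\sqrt m}.$$
When $-1\le t\le-1/2$, we write $a:=-t$ and
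$$\sigma(\mu):=\mu^a\quad(a>1/2),\qquad \sigma(\mu):=\sqrt{\mu\ln\mu}\quad(a=1/2).$$

**Lemma 1** *If $t>-1$, then $\gamma_k^t\to\Gamma(1+t)$ and $\varphi(\gamma_k)\to\mathbb E\varphi(E)$. The error in the second limit is $o(k^{-1/2})$ when $t>-1/2$. If $t=-1$, then $\gamma_k^{-1}\sim\ln k$.*

*If $-1\le t\le-1/2$, then $k(M_k-\varphi(\gamma_k))/\sigma(k)$ converges to a stable law $\mathcal S$ of index $1/a$ and median zero. Its density $p$ is continuous and positive.*

**Proof of Lemma 1**

The statements for $t>-1$ in the first paragraph follow from the law of large numbers and the central limit theorem.

For $t\le-1/2$, the variable $W\varphi(E)$ is negative and
$$\mathbb P(-W\varphi(E)>y)\sim\mathbb E(W^{1/a})(ay)^{-1/a}.$$
Hence $(\sum_{i\le k}W_i\varphi(E_i)-ke_k)/\sigma(k)$ has a non-degenerate stable limit of index $1/a$ (Feller, 1971, Chapter XVII). Here $e_k=\mathbb E\varphi(E)$ if $a<1$, and $e_k\sim-\ln k$ is a truncated mean if $a=1$.

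Since $e_k\sqrt k/\sigma(k)\to0$, the variable $k(M_k-e_k)/\sigma(k)$ has the same limit. A stable law of index at least one has a continuous positive density, so the medians converge too. $\square$

Next we transfer the problem to $\eta$. Let $Z_{ik}:=\hat L_k(\ln Y_{(i)}-\ln Y_{(k+1)})/\theta$.

**Lemma 2** *Under the assumptions of Theorem 1, the sample can be coupled with $\eta$ so that, with probability tending to one, $W_{(i)}=W_i$ and $Y_{(i)}=Q(1-e^{-L-u_i};x)$ for $i\le m+1$. Uniformly in $i\le k$ and $\sqrt m\le k\le m$,*
$$\hat L_k=L+u_{k+1}+o_{\mathbb P}(1),\qquad Z_{ik}=z_{ik}\Big(1-\frac{z_{ik}}{2L}\Big)\Big(1+\frac{\lambda/\theta+o_{\mathbb P}(1)}{\sqrt m}\Big).\tag{2}$$
*Fix $y\in\mathbb R$ and $\varepsilon>0$, and put $\zeta=(y-\lambda)/\theta+\beta(1+t)/2$. With probability tending to one, for all $\sqrt m\le k\le m$,*
$$M_k\le c_k(\zeta-\varepsilon)\ \Longrightarrow\ \hat\theta_{n,k}\le\theta+\frac y{\sqrt m}\ \Longrightarrow\ M_k\le c_k(\zeta+\varepsilon).\tag{3}$$

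**Proof of Lemma 2**

Consider the points $((x-X_i)/h_n,Y_i)$ in $\{|z|\le1\}\times(\omega_n,\infty)$. We use two standard facts (Reiss, 1993):

- An empirical point process restricted to a set is, in total variation, within the probability of that set of the Poisson process with the same intensity.
- Poisson processes with intensities $\nu_1,\nu_2$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt{d\nu_1}-\sqrt{d\nu_2})^2\}$.

The probability of our set tends to zero. For the intensities $nh_n^qg(x-h_nz)f(\cdot;x-h_nz)$ and $nh_n^qg(x)f(\cdot;x)$, the integral above is $O(m(h_n^2+\Phi_n^2))=o(1)$. The map $u=-\ln\bar F(Y;x)-L$, $w=v_qK(z)$ sends the second intensity to $\nu$ on $\{u>-1\}$. With probability tending to one, $-1<u_{m+1}<u_1<2\ln m$. This gives the coupling.

The total weight in the window is $me^L(1+o_{\mathbb P}(1))$. By the strong law, $\sum_{i\le k}W_i/\mu(u_{k+1})\to1$ uniformly in $k\ge\sqrt m$. This proves the first part of (2).

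For the second part, write
$$\ln Y_{(i)}-\ln Y_{(k+1)}=\int_{u_{k+1}}^{u_i}\frac{\theta+b(L+u;x)}{L+u}\,du .$$
By regular variation, $\sqrt m\,b(L+u;x)\to\lambda$ uniformly on $[-1,2\ln m]$. Expanding $\ln(1+z_{ik}/(L+u_{k+1}))$ and using $1/L=O(m^{-1/2})$ gives (2).

The weighted mean of $\varphi(z_{ik}(1-z_{ik}/(2L)))$ equals
$$M_k-\frac{1+o_{\mathbb P}(1)}{2L}\,\frac{\sum_{i\le k}W_iz_{ik}^{1+t}}{\sum_{i\le k}W_i}=M_k-\frac{\beta\,\Gamma(2+t)/2+o_{\mathbb P}(1)}{\sqrt m}.$$
This is uniform in $k\ge\sqrt m$. Indeed $1+t\ge0$, so fourth moments bound each deviation probability by $O(k^{-2})$.

By Lemma 1, $\Gamma(2+t)=\gamma_k^t(1+t+o(1))$ for all $t\ge-1$. Also $\varphi(\gamma_k(1+\delta))=\varphi(\gamma_k)+\gamma_k^t(\delta+O(\delta^2))$. Since power means are monotone and homogeneous, (3) follows. $\square$

The sum over thresholds can be replaced by an integral. Let $N(u)$ be the number of points of $\eta$ above $u$, and $M(u)$ the weighted mean of $\varphi(u_i-u)$ over these points. Put $u_*:=\frac12\ln m$ and
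$$I(u):=\mathbf 1\{M(u)\le c_{N(u)}(\zeta)\}-\tfrac12,$$
with $I(u):=0$ if $N(u)=0$.

**Lemma 3** *We have $\mathbb E\left|D(\zeta)-\int_0^{u_*}I(u)\mu(u)\,du\right|=O(\sqrt m)$.*

**Proof of Lemma 3**

We have $D(\zeta)=\sum_{k=5}^mI(u_{k+1})$. This differs from $\sum_{0<u_i<u_*}I(u_i)$ by at most $|N(0)-m|+N(u_*)+6$, which has mean $O(\sqrt m)$.

The variable $I(u)$ depends only on the points strictly above $u$. Hence the last sum minus the integral is a martingale integral in decreasing $u$, with variance at most $m/4$. $\square$

In Lemmas 4–6 we assume $-1\le t\le-1/2$. We need a local limit theorem for
$$S=\frac1{\sigma(\mu)}\sum_iW_i(\varphi(z_i)-c),\qquad c\in\mathbb R,$$
where $\mu$ is large, in two situations:

- (A) The number $\mu$ is an integer and the $(z_i,W_i)$ are $\mu$ independent copies of $(E,W)$. We set $d:=\mu$.
- (B) The $(z_i,W_i)$ form a Poisson process with intensity $\mu e^{-z}dz\,\mathbb P(W\in dw)$ on $0<z<\Delta$. We set $d:=\mu\min(\Delta,1)$.

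Let $d_0(\mu):=1$ if $a>1/2$, and $d_0(\mu):=\mu^{1/3}$ if $a=1/2$. With $\chi_S$ the characteristic function of $S$, put
$$p_S(y):=\frac1{2\pi}\int_{|\xi|\le d^2}e^{-i\xi y}\chi_S(\xi)\,d\xi .$$

**Lemma 4** *If $d\ge d_0(\mu)$, then $|p_S|\le C$ and, for every bounded interval $J$,*
$$\Big|\mathbb P(S\in J)-\int_Jp_S\Big|\le Cd^{-2}.$$
*If moreover $d\to\infty$ and $S+e\xrightarrow{\mathcal D}\mathcal S$ for some constants $e$, then $p_S(\cdot-e)\to p$ uniformly.*

**Proof of Lemma 4**

We first show that
$$-\ln|\chi_S(\xi)|\ge c_0\min(d,|\xi|),\qquad|\xi|\ge1.\tag{4}$$
For an interval $J\subset(0,1]$ and $s>0$, define
$$\Lambda(s,J):=\inf_{\vartheta}\int_J\{1-\cos(sz^{-a}-\vartheta)\}\,dz=|J|-\Big|\int_Je^{isz^{-a}}dz\Big| .$$
This quantity increases with $J$. Put $\Delta':=d/\mu$. In both situations,
$$-\ln|\chi_S(\xi)|\ge e^{-1}\mu\,\mathbb E\Lambda(s,(0,\Delta']),\qquad s=\frac{|\xi|W}{a\,\sigma(\mu)}.$$
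We restrict the expectation to $\{W\ge1\}$, which has positive probability, and recall that $W$ is bounded.

Integration by parts gives $|\int_0^{z_0}e^{isz^{-a}}dz|\le2z_0^{1+a}/(as)$. Taking $z_0=\min\{\Delta',(as/4)^{1/a}\}$ yields $\Lambda(s,(0,\Delta'])\ge z_0/2$. This proves (4) if $a>1/2$. If $a=1/2$, it gives the lower bound $c_0\min(d,\xi^2/\ln\mu)$, which suffices for $|\xi|\ge\ln\mu$.

There remains $a=1/2$ with $1\le|\xi|\le\ln\mu$. Then $s^2\le C\ln\mu/\mu$ and $\Delta'\ge\mu^{-2/3}$. On $J=[s^2,\Delta']$ the phase $sz^{-1/2}$ lies in $(0,1]$, so
$$\Lambda(s,J)\ge\frac1{2|J|}\iint_{J^2}\{1-\cos(sz^{-1/2}-s\tilde z^{-1/2})\}\,dz\,d\tilde z\ge c_0s^2\{\ln(\Delta'/s^2)-4\}\ge c_0s^2\ln\mu .$$
Hence $-\ln|\chi_S(\xi)|\ge c_0\xi^2$, and (4) is proved.

By (4), $|\chi_S(\xi)|\le\exp(-c_0|\xi|^{1/2})$ for $1\le|\xi|\le d^2$. The bound on $p_S$ follows, and so does its convergence, by dominated convergence.

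Finally we use Selberg's functions (Vaaler, 1985). For a bounded interval $J$ and $T>0$, there are continuous integrable functions $B_-\le\mathbf 1_J\le B_+$ with Fourier transforms supported in $[-T,T]$ and $\|B_\pm-\mathbf 1_J\|_1\le2\pi/T$. With $T=d^2$, Fourier inversion gives
$$\Big|\mathbb EB_\pm(S)-\int_Jp_S\Big|\le \frac1T\int_{-T}^T|\chi_S|\le Cd^{-2}.\qquad\square$$

**Lemma 5**

*(i) If $c$ and $c'$ are both $\varphi(\gamma_k)+o(\sigma(k)/k)$, then*
$$P_k(c')-P_k(c)=(p(0)+o(1))\frac{k(c'-c)}{\sigma(k)}+O(k^{-2}).$$

*(ii) We have $|\varphi(\gamma_{k+1})-\varphi(\gamma_k)|=O(\sigma(k)/k^2)$.*

**Proof of Lemma 5**

Take $S$ as in (A) with $\mu=k$. By Lemma 1, $S\xrightarrow{\mathcal D}\mathcal S$. For $c<c'$,
$$\{c<M_k\le c'\}=\Big\{0<S\le(c'-c)\sum_{i\le k}W_i/\sigma(k)\Big\}.$$
By Hoeffding's inequality, $|\sum_{i\le k}W_i-k|\le k^{3/4}$ outside an event of probability $O(k^{-2})$. Lemma 4 now gives (i).

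For (ii), take $c=\varphi(\gamma_k)$, and let $V=W(\varphi(E)-c)/\sigma(k)$ be independent of $S$. Since $S$ converges, the convergence criterion for infinitesimal arrays shows that $k\mathbb E[V;|V|\le1]$ and $k\mathbb E[V^2;|V|\le1]$ are bounded. Directly, $k\mathbb P(|V|>y)\le Cy^{-1/a}$ for $y\ge1$. Consequently
$$k\,|\mathbb Ee^{i\xi V}-1|\le C(|\xi|^{1/2}+\xi^2).$$
Applying Lemma 4 conditionally on $V$, we obtain
$$|P_{k+1}(c)-P_k(c)|\le\frac1{2\pi}\int_{|\xi|\le k^2}|\chi_S(\xi)|\frac{|\mathbb Ee^{i\xi V}-1|}{|\xi|}\,d\xi+Ck^{-2}\le\frac Ck .$$
Thus $P_{k+1}(c)=1/2+O(1/k)$. By Lemma 1, $c=\varphi(\gamma_{k+1})+o(\sigma(k)/k)$, and part (i) for $k+1$ gives (ii). $\square$

The next lemma is the main step: the count of thresholds is asymptotically linear in the points of $\eta$. Put $A_m:=m\gamma_m^t/\sigma(m)$. Then $A_m\to\infty$, and $A_m\sim\ln m$ when $t=-1$.

**Lemma 6** *For each fixed $\zeta$,*
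$$\frac{D(\zeta)}{\sqrt m\,A_m}=\frac{p(0)}{2+t}\Big\{\zeta-\frac1{\sqrt m}\sum_{u_i>0}W_i\psi_t(u_i)\Big\}+o_{\mathbb P}(1).$$

**Proof of Lemma 6**

*Step 1: the mean.* Uniformly in $\sqrt m/2\le k\le2m$, we have $k\gamma_k^t/(\sigma(k)\sqrt m)\to0$. Thus Lemma 5(i) applies to $c_k(\zeta)$. The sequence $k\gamma_k^t/\sigma(k)$ is regularly varying of index $1+t$, so
$$\mathbb ED(\zeta)=\frac{p(0)\zeta+o(1)}{\sqrt m}\sum_{k=5}^m\frac{k\gamma_k^t}{\sigma(k)}+O(\sqrt m)=\Big(\frac{p(0)\zeta}{2+t}+o(1)\Big)\sqrt m\,A_m .\tag{5}$$

*Step 2: non-random levels.* Put $c(u):=c_{\lfloor\mu(u)\rfloor}(\zeta)$ and
$$\tilde D:=\int_0^{u_*}\Big(\mathbf 1\Big\{\sum_{u_i>u}\delta_u(u_i,W_i)\le0\Big\}-\frac12\Big)\mu(u)\,du,\qquad\delta_u(v,w):=\frac{w(\varphi(v-u)-c(u))}{\sigma(\mu(u))}.$$
Write $\mu=\mu(u)\in[\sqrt m,m]$. Given $N(u)=k$, the variable $M(u)$ is distributed as $M_k$. Also $c_k(\zeta)=\varphi(\gamma_k)(1+t\zeta/\sqrt m)$.

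If $|k-\mu|\le\mu^{3/4}$, both parts of Lemma 5 therefore show that the indicators in $I(u)$ and in $\tilde D$ differ with conditional probability at most $C(|k-\mu|+1)/\mu$. The other values of $k$ have total probability at most $\mu^{-1/2}$. So the indicators differ with probability $O(\mu^{-1/2})$. Together with Lemma 3, this gives
$$\mathbb E|D(\zeta)-\tilde D|=O(\sqrt m).\tag{6}$$

*Step 3: martingale representation.* We use the Clark–Ocone formula for Poisson processes (Last and Penrose, 2011), with time running downwards. It states that
$$\tilde D-\mathbb E\tilde D=\int_{v>0}H(v,w)\,(\eta-\nu)(dv,dw),$$
where $H(v,w)$ is the conditional expectation, given the points above $v$, of the change in $\tilde D$ caused by adding the point $(v,w)$. Such predictable integrals have second moment $\int\mathbb EH^2\,d\nu$.

For $u<v$, let $S$ be the sum of $\delta_u$ over the points in $(u,v)$, and $S'$ its sum over the points above $v$. These sums are independent, and $S$ is of type (B) with $\Delta=v-u$. Writing $\delta=\delta_u(v,w)$,
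$$H(v,w)=\int_0^{\min(v,u_*)}H_u\,\mu(u)\,du,$$
$$H_u=\mathbb P(S+S'+\delta\le0\mid S')-\mathbb P(S+S'\le0\mid S').$$
Always $|H_u|\le1$. For $d\ge d_0(\mu)$, Lemma 4 gives
$$H_u=-\delta\,\bar p+O(d^{-2}),\qquad\bar p:=\int_0^1p_S(-S'-s\delta)\,ds,\qquad|\bar p|\le C.\tag{7}$$

*Step 4: domination.* On $\{\Delta\le1\}$, $\mu(u)$ lies between $\mu(v)$ and $e\mu(v)$. On $\{\Delta>1\}$, we have $d=\mu(u)\ge\sqrt m$. Hence the range $d<d_0(\mu)$ contributes $O(d_0(m))$ to $H$, and the remainder in (7) contributes $O(1)$. Both are $o(A_m)$, uniformly in $(v,w)$.

On the range $d\ge d_0(\mu)$ we have $\Delta\ge1/m$ and
$$\mu|\delta|\le C\frac m{\sigma(m)}(\Delta^{-a}+\gamma_m^t).\tag{8}$$
Since $\int_{1/m}^1\Delta^{-a}d\Delta\le C\gamma_m^t$, it follows that
$$|H(v,w)|\le CA_m(1+v).\tag{9}$$

*Step 5: the limit of the integrand.* Fix $(v,w)$, so that $v<u_*$ for large $m$. Let $d_1:=\mu/\ln\mu$ if $a<1$, and $d_1:=\ln\mu$ if $a=1$. By (7) and (8), the range $d_0\le d<d_1$ contributes $o(A_m)$ to $H$. For $a=1$ this contribution is $O(\ln\ln m)$.

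Uniformly on the range $d\ge d_1$, we have $\delta\to0$ and
$$\operatorname{Var}S'\le\frac{C\mu}{\sigma^2(\mu)}\int_\Delta^\infty(z^{-2a}+c^2(u))e^{-z}dz\to0 .$$
The bound is $O(1/\ln\mu)$ for $a=1$, $O(\mu^{1-2a}\ln\mu)$ for $1/2<a<1$, and $O(\ln\ln\mu/\ln\mu)$ for $a=1/2$.

The variable $S+S'$ is the Poissonized form of a sum of type (A) that converges to $\mathcal S$, so it has the same limit. Hence $S+\mathbb ES'\xrightarrow{\mathcal D}\mathcal S$, and Lemma 4 gives $\bar p\to p(0)$ in probability. This holds along every sequence of values of $u$ in the range, and $\bar p$ is bounded. The convergence is therefore uniform in $u$, in $L^2$.

By (8) and Minkowski's inequality,
$$H(v,w)=-p(0)\,w\int_0^v\mathbf 1\{d\ge d_1\}(\varphi(v-u)-c(u))\frac{\mu(u)}{\sigma(\mu(u))}\,du+o_{L^2}(A_m).$$
We evaluate the integral in the two cases.

- If $a<1$, then $c(u)\to\mathbb E\varphi(E)$ and $\mu(u)/\sigma(\mu(u))\sim e^{-(1+t)u}m/\sigma(m)$, uniformly on $[0,v]$. The integral is $A_m\{\psi_t(v)/(2+t)+o(1)\}$.
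- If $a=1$, then $\varphi(\Delta)=-1/\Delta$ and $c(u)\sim-\ln m$. The lower limit for $\Delta$ is of order $\ln m/m$, so the integral is $(v-1+o(1))\ln m$.

In both cases $H(v,w)/A_m\to-p(0)w\psi_t(v)/(2+t)$ in $L^2$.

*Step 6: conclusion.* By (9), dominated convergence and the second moment formula,
$$\frac{\tilde D-\mathbb E\tilde D}{\sqrt m\,A_m}=-\frac{p(0)}{(2+t)\sqrt m}\int_{v>0}w\psi_t(v)\,(\eta-\nu)(dv,dw)+o_{\mathbb P}(1).$$
The Laplace transform of $\psi_t$ at $s$ is $(2+t)(s^{-1-t}-s^{-1})/\{t(s+1+t)\}$. Its value and derivative at $s=1$ give
$$\mathbb E\psi_t(E)=0,\qquad\mathbb E[(E-1)\psi_t(E)]=1.\tag{10}$$
So the integral against $\nu$ vanishes. Combining this with (5) and (6) proves the lemma. $\square$

**Proof of Theorem 1**

By (3), outside an event of vanishing probability,
$$D(\zeta-\varepsilon)>\sqrt m\ \Longrightarrow\ \sqrt m(\hat\theta_n-\theta)\le y\ \Longrightarrow\ D(\zeta+\varepsilon)\ge-\sqrt m .\tag{11}$$
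It therefore suffices to show that $\Xi_t$ has a continuous distribution and that, for every $\zeta$,
$$\lim\mathbb P(D(\zeta)>\sqrt m)=\lim\mathbb P(D(\zeta)\ge-\sqrt m)=\mathbb P(\kappa\Xi_t\le\zeta).\tag{12}$$
For $t\le-1/2$ this follows from Lemma 6, the central limit theorem and $A_m\to\infty$.

Let $t>-1/2$. The process $e^{-u/2}G_t(u)$ is a stationary Gaussian moving average with kernel $j_t(z)e^{-z/2}$, $z>0$. For some $0<\epsilon<1/2$, this kernel is $O(z^{-\epsilon}e^{-z/4})$ and its derivative is $O(z^{-1-\epsilon}e^{-z/4})$. Its translates are therefore Hölder continuous in $L^2$, and $G_t$ has a continuous version. The image of $e^{-u}du$ under a continuous path has connected support, so the median $\Xi_t$ is unique.

Put $Z:=\int_0^\infty(v-1)e^{-v/2}dB(v)$, a standard normal variable. Since $\mathbb Ej_t(E)=0$ and $\mathbb E[Ej_t(E)]=1$, we have $\operatorname{Cov}(G_t(u),Z)=1$ for all $u$. Hence $R:=G_t-Z$ is independent of $Z$, and
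$$\Xi_t=Z+\operatorname{median}(R).\tag{13}$$
In particular, $\Xi_t$ has a continuous distribution.

Fix $T>0$. By the central limit theorem in the Hilbert space $L^2[0,T]$,
$$S_m(u):=\frac{e^u}{\sqrt m}\sum_{u_i>u}W_ij_t(u_i-u)\xrightarrow{\mathcal D}\kappa G_t(u).$$
By Lemma 1 and the law of large numbers, $I(u)+1/2=\mathbf 1\{S_m(u)\le\zeta+o_{\mathbb P}(1)\}$, with the $o_{\mathbb P}(1)$ uniform on $[0,T]$.

Almost surely $\kappa G_t$ spends zero time at $\zeta$, and occupation times are continuous in $L^2$ at such paths. The range $u>T$ contributes at most $me^{-T}$ to the integral in Lemma 3. Letting $T\to\infty$,
$$\frac{D(\zeta)}m\xrightarrow{\mathcal D}\int_0^\infty\mathbf 1\{\kappa G_t(u)\le\zeta\}e^{-u}du-\frac12 .$$
By uniqueness of the median, the limit is almost surely non-zero and has the sign of $\zeta-\kappa\Xi_t$. This proves (12).

For $t>0$, the argument used only $\varphi(\gamma_k)=\mathbb E\varphi(E)+o(k^{-1/2})$. That relation also holds for the normalization $\Gamma(1+t)^{1/t}$. $\square$

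**Proof of Theorem 2**

(i) Let $-1<t\le-1/2$. The continuous function $\psi_t$ vanishes at zero, so it is not proportional to $v-1$. By (10) and the Cauchy–Schwarz inequality, $\mathbb E\psi_t^2(E)>1$, which gives the decomposition.

Let $t>-1/2$. In (13), $\operatorname{median}(R)$ is symmetric, and we must show that it is not almost surely zero. By the Cameron–Martin theorem, adding $se^{-3v/2}dv$ to $dB(v)$ preserves null sets. This shift changes $R$ into $R+sR_0$, where
$$R_0(u)=\frac14-\frac{e^{-u}}2\int_1^2y^{-1-t}dy .$$
The unique median of $R_0$ is $\frac14(1-\int_1^2y^{-1-t}dy)$, which is positive because $t>-1$.

If $\operatorname{median}(R)=0$ almost surely, then $\operatorname{median}(R/s+R_0)=0$ almost surely for every integer $s\ge1$. Letting $s\to\infty$ gives a contradiction. The last inequality in (i) follows because $\mathbb P(|Z+y|\le z)<\mathbb P(|Z|\le z)$ for $y\ne0$.

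(ii) Comparing covariances shows that $G_1(-\ln s)$, $0<s\le1$, is distributed as $B(s)/s$. So $\mathbb P(\Xi_1\le z)$ is the probability that $B(s)-zs$ is positive for at most half of $[0,1]$.

Let $V_s\sim N(0,1/s)$ and $V_s'\sim N(0,1/(1-s))$ be independent. By Takács (1996), the time for which $B(s)-zs$ is positive has density $2\,\mathbb E(V_s-z)_+\,\mathbb E(z-V'_s)_+$ at $s\in(0,1)$. Thus
$$\mathbb P(\Xi_1\le z)=2\int_0^{1/2}\mathbb E(V_s-z)_+\,\mathbb E(z-V'_s)_+\,ds.\tag{14}$$
Use $\mathbb E\Xi_1^2=4\int_0^\infty z\,\mathbb P(\Xi_1>z)\,dz$ and $\mathbb E(z-V'_s)_+=z+\mathbb E(V'_s-z)_+$. This gives
$$\mathbb E\Xi_1^2=\int_{1/2}^1\frac{ds}{s^2}+4\int_0^1\mathbb E\int_0^\infty z(V_s-z)_+(V'_s-z)_+\,dz\,ds .$$

If the larger of $V_s,V_s'$ is $y>0$ and the smaller is $ry>0$, the inner integral equals $y^4(r^3/6-r^4/12)$. Integrating out $y$, the integral in the second term becomes
$$\frac8\pi\int_0^1\Big(\frac{r^3}6-\frac{r^4}{12}\Big)\int_0^1\frac{\sqrt{s(1-s)}}{\{s+(1-s)r^2\}^3}\,ds\,dr=\int_0^1\Big(\frac16-\frac r{12}\Big)dr=\frac18,$$
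since the integral over $s$ is $\pi/(8r^3)$. Hence $\mathbb E\Xi_1^2=3/2$.

By (14), the density of $\Xi_1$ at zero is $(2-\sqrt2)/\sqrt\pi$. The $N(0,3/2)$ density at zero is $1/\sqrt{3\pi}$, which is different.

(iii) By (2),
$$\hat\theta_{n,m}(x;-1)/\theta=(1+O_{\mathbb P}(\ln m/\sqrt m))\,\varphi(\gamma_m)/M_m .$$
By Lemma 1, $M_m-\varphi(\gamma_m)\xrightarrow{\mathcal D}\mathcal S$ and $\varphi(\gamma_m)\sim-\ln m$. The claim follows. $\square$

**Proof of Theorem 3**

Under the coupling of Lemma 2, the logarithm of the ratio of the $k$-th estimate to $Q(1-p_n;x)$ is
$$(\hat\theta_n-\theta)\ln\frac{-\ln p_n}{\hat L_k}+\theta\ln\frac{L+u_{k+1}}{\hat L_k}-\int_{L+u_{k+1}}^{-\ln p_n}b(s;x)\frac{ds}s .$$
By (2) and regular variation, this equals
$$(\hat\theta_n-\theta)\ln\tau-\frac\lambda{\sqrt m}\int_1^\tau s^{\rho(x)-1}ds+o_{\mathbb P}(m^{-1/2}),$$
uniformly in $\sqrt m\le k\le m$. These indices form a majority, so the median has the same expansion. Now apply Theorem 1. $\square$

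**Proof of Theorem 4**

Write $r=r_n$ and fix $\alpha'\in(\alpha,1/2)$. We consider $\sqrt m\le k\le m$ in (i), and $\alpha'm\le k\le m$ in (ii) and (iii). For these $k$, the replacement leaves the threshold, the weights and $\hat L_k$ unchanged.

Since $z_{r+1,k}=\ln\{\mu(u_{k+1})/\mu(u_{r+1})\}$, we have $Z_{r+1,k}\ge c_0$ for all these $k$, with probability tending to one. For $i\le r$, both the old and the new value of $1/Z_{ik}$ lie in $[0,1/Z_{r+1,k}]$. The weighted mean of the $1/Z_{ik}$ therefore changes by at most $Cr/k$.

(i) The implications (3) remain true for the altered estimates after moving the two levels outwards by $Cr/k$. Here $r/k\to0$ uniformly and $\sigma(k)=k$. By Lemma 5(i), the expected number of indices with $|M_k-c_k(\zeta\pm\varepsilon)|\le Cr/k$ is
$$O(r\ln m+1)=o(\sqrt m\,A_m).$$
Thus (11) holds with $\sqrt m$, in its first and last members, replaced by a term that is $o_{\mathbb P}(\sqrt m\,A_m)$. Lemma 6 gives the same limit as before.

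(ii) By (2), on an event of probability tending to one and uniformly in $k$,
$$\theta/\hat\theta^*_{n,k}=\gamma_k\{-M_k(1+O(\ln m/\sqrt m))+O(1)\}.$$
By Lemma 1, the family $M_k+\gamma_k^{-1}$ is tight and $\gamma_k\sim1/\ln m$. On this event, the expected proportion of indices $k\ge\alpha'm$ with $|\hat\theta^*_{n,k}-\theta|>C/\ln m$ is therefore arbitrarily small for large $C$.

Since $1-\alpha'>1/2$, Markov's inequality shows that a majority of all the estimates lie within $C/\ln m$ of $\theta$, with probability arbitrarily close to one. Then so does their median.

(iii) Multiply $Y_{(1)},\ldots,Y_{(r)}$ by $e^{\theta/L}$. Each $Z_{ik}$ with $i\le r$ increases by $1+o_{\mathbb P}(1)$. With probability tending to one, those with $r/2<i\le r$ are bounded by a constant and carry a proportion at least $c_0$ of the weight. So the weighted mean of $\varphi(Z_{ik})$ increases by at least a positive constant, for all $k\ge\alpha'm$.

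For $t>-1$, the unaltered mean tends in probability to $\mathbb E\varphi(E)$ along any sequence of such $k$, and $\varphi(\gamma_k)$ has the same limit. By Markov's inequality, a majority of the altered estimates exceed $\theta+c_0$ with probability tending to one. $\square$
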